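\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bV}{\bs{V}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bR}{\bs{R}}
\newcommand{\bD}{\bs{D}}
\newcommand{\bK}{\bs{K}}
\newcommand{\bJ}{\bs{J}}
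\newcommand{\tJ}{\tilde{\bs{J}}}
\newcommand{\tK}{\tilde{\bs{K}}}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\hbeta}{\hat{\bs{\beta}}}
\newcommand{\tbeta}{\tilde{\bs{\beta}}_0}
\newcommand{\hu}{\hat{\bs{u}}}

\title{\bf A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR HYBRID QUANTILE AND EXPECTILE REGRESSION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hybrid of Quantile and Expectile Regression (HQER) of Atanane, Mkhadri and Oualkacha minimizes a
convex combination of the check loss and the asymmetric squared loss. Their main theorem is the
asymptotic normality of the resulting estimator. The usual proofs of such theorems approximate the
criterion uniformly on compact sets and then compare minimizers. We replace both steps by the
subgradient inequality at one point of a finite grid. The rest is a computation of one mean and one
variance. The proof is self-contained, treats every mixing weight $\gamma\in[0,1]$ at once, allows
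heteroscedastic errors, and gives consistency and uniqueness of the target as by-products. It also
corrects a sign in the stated asymptotic variance and removes a hypothesis that cannot hold as printed.
\end{abstract}

\noindent\textbf{Keywords} Quantiles; Expectiles; Asymptotic normality; Convex minimization; Subgradient.

\section{Introduction}\label{sec:intro}

Quantile regression \citep{KB78} and expectile regression \citep{NP87} describe how covariates act on
the tails of a response as well as on its center. The first is resistant to outlying responses, while
the second tends to be more precise when the errors are light-tailed. One compromise is to use a power
of the residual between $1$ and $2$ \citep{Efron91}. \citet{AMO25} instead mix the two losses with a
weight $\gamma$ and call the method HQER; a smoothed and penalized version appears in \citet{AMO26}.
The main theoretical result of \citet{AMO25}, their Theorem~4, states that the HQER estimator is
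asymptotically normal. Their efficiency comparisons rest on it.

Their proof splits the localized criterion into three sums. It treats the quantile part by the identity
of \citet{Knight98} and the expectile part by Taylor expansions, and then quotes the convergence theory
for minimizers of convex processes. Existence and uniqueness of the target, and consistency, are proved
separately in their Theorem~3.

A shorter route is offered by the general theory of convex M-estimation of \citet{Haberman89},
\citet{Pollard91}, \citet{Niemiro92} and \citet{HP93}. The simplest version that we know is Theorem~2.1
of \citet{HP93}. Written out in full, it has three parts:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item a quadratic expansion of the criterion at each fixed local parameter;
\item the convexity lemma (their Lemma~1), which makes this expansion uniform on compact sets;
\item a bound on the distance between the minimizers of two uniformly close functions (their Lemma~2).
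\end{enumerate}
Part (b) is a theorem in its own right, which they quote. It is proved either from Theorem~10.8 of
\citet{Rock70} by a diagonal subsequence argument \citep{AG82}, or by bounding the function from above
and from below between the points of a grid \citep[Section~6]{Pollard91}. It remains a key tool in the
recent treatment of \citet{Brunel25}. A parallel line of work uses the monotonicity of the score. For a
scalar parameter, the sign of the score at a point tells on which side the estimator lies, and no
uniformity is needed \citep{Huber64}. For a vector parameter, the classical arguments return to a
linearization that is uniform on bounded sets \citep{Jur77,Brown85,Ritov87}.

This paper gives a proof that is as direct as the scalar one in every dimension. The score at any point
confines the estimator to a half-space. We start from the expected linear approximation of the
estimator, take a short step toward the estimator itself, and round to a fixed finite grid. The
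half-space attached to that one grid point already forces the estimator to be close to its
approximation. This is Lemma~\ref{lem:point}, whose proof takes a few lines and replaces both (b) and
(c). Part (a) becomes a first-order expansion of the score. No random function is ever estimated between
grid points, and no preliminary consistency or rate is needed.

The ingredients have well-known sources. Expressing optimality through the subgradients at other points,
and testing at a slightly displaced point, is the device of \citet{Minty62} for monotone operators.
Rounding a random point so that pointwise convergence suffices is Le~Cam's discretization
\citep[see][Section~5.7]{vdV98}. The mean and variance computation is the analogue for the score of the
one in \citet{HP93}, and the limit law itself can also be deduced from their theorem. Our contribution
is the shorter argument obtained by combining these ideas, which we have not seen elsewhere.

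Section~\ref{sec:method} recalls the loss and the estimator. Section~\ref{sec:theory} states the results
and relates them to the original statement. Section~\ref{sec:examples} gives two closed-form examples,
and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{HQER methodology}\label{sec:method}

Throughout, $\tau\in(0,1)$ and $\gamma\in[0,1]$ are fixed, and $\norm{\cdot}$ is the Euclidean norm.

\subsection{HQER loss function}

Following \citet{AMO25}, put $a_\tau(s)=\tau-\ind\{s<0\}$, $\Psi_\tau(s)=|a_\tau(s)|$ and
$\Delta_\tau(s)=2\gamma\Psi_\tau(s)$. The HQER loss $C=C_\tau^{\,\gamma}$ and its right derivative are
\[
C(s)=\Psi_\tau(s)\{(1-\gamma)|s|+\gamma s^2\},
\qquad
\psi(s)=(1-\gamma)a_\tau(s)+s\Delta_\tau(s).
\]
The function $\psi$ is nondecreasing and satisfies $|\psi(s)|\le 1+2|s|$. Away from $0$ it is continuous
and nonzero. We use two elementary relations, valid for all $s,t\in\R$:
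\begin{align}
C(t)-C(s)&\ge \psi(s)(t-s),\label{eq:subgrad}\\
\psi(s)-\psi(s-t)&=(1-\gamma)\bigl(\ind\{s<t\}-\ind\{s<0\}\bigr)+\int_0^t\Delta_\tau(s-v)\,\mathrm{d}v.
\label{eq:increment}
\end{align}
The first holds because $\psi$ is nondecreasing, and the second because $s\Delta_\tau(s)$ is a primitive
of $\Delta_\tau(s)$. The right side of \eqref{eq:increment} is at most $1+2|t|$ in absolute value.

\subsection{HQER estimation}

Let $Y$ be a real response and $\bX\in\R^p$ a covariate vector whose first coordinate is $1$. Given
observations $(y_i,\bx_i)$, $i=1,\dots,n$, the population and sample criteria are
\[
T(\bbeta)=\E\bigl[C(Y-\bX^\top\bbeta)-C(Y)\bigr],
\qquad
T_n(\bbeta)=\frac1n\sum_{i=1}^n\bigl[C(y_i-\bx_i^\top\bbeta)-C(y_i)\bigr].
\]

\begin{definition}
An HQER estimator $\hbeta$ is any measurable choice of a minimizer of $T_n$, for instance the minimizer
of least norm.
\end{definition}

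\noindent
Minimizers always exist: the vector of residuals ranges over an affine subspace of $\R^n$, and $C$ is
nonnegative, continuous and tends to infinity at $\pm\infty$.

\section{Theoretical analysis for HQER}\label{sec:theory}

\subsection{Large sample properties of the HQER estimator}

Each assumption below is contained in the assumption with the same number in \citet{AMO25}.

\begin{assumption}\label{as:iid}
The pairs $(y_i,\bx_i)$ are independent copies of $(Y,\bX)$.
\end{assumption}

\begin{assumption}\label{as:density}
Given $\bX=\bx$, the response has a distribution function $F(y\mid\bx)$ with a density $f(y\mid\bx)$.
For almost every $\bx$, this density is continuous in $y$ and satisfies $0<f(y\mid\bx)\le c_0$, where
$c_0$ is a constant.
\end{assumption}

\begin{assumption}\label{as:moment}
$\E(Y^4+\norm{\bX}^4)<\infty$.
\end{assumption}

\begin{assumption}\label{as:design}
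The matrix $\bK=\E(\bX\bX^\top)$ is positive definite.
\end{assumption}

\noindent
For a minimizer $\tbeta$ of $T$, write $\eps=Y-\bX^\top\tbeta$ and $\eps_i=y_i-\bx_i^\top\tbeta$, let
$F_\eps$ be the distribution function of $\eps$, and set
\[
\bJ=\E\bigl[f(\bX^\top\tbeta\mid\bX)\bX\bX^\top\bigr],\quad
\tJ=(1-\gamma)\bJ+\E\bigl[\Delta_\tau(\eps)\bX\bX^\top\bigr],\quad
\tK=\E\bigl[\psi(\eps)^2\bX\bX^\top\bigr].
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:iid}--\ref{as:design} hold.
\begin{enumerate}[label=(\roman*)]
\item\label{it:cons} $T$ has a unique minimizer $\tbeta$, and $\hbeta\to\tbeta$ in probability.
\item\label{it:clt} The matrices $\tJ$ and $\tK$ are positive definite, and
\begin{equation}\label{eq:linear}
\sqrt n\,(\hbeta-\tbeta)=\tJ^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(\eps_i)\bx_i+o_p(1).
\end{equation}
With $\bs\Sigma=\tJ^{-1}\tK\tJ^{-1}$,
\begin{equation}\label{eq:clt}
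\sqrt n\,\bs\Sigma^{-1/2}(\hbeta-\tbeta)\xrightarrow{\ \mathcal D\ }\mathcal N(\bs 0,\mathbb I_p).
\end{equation}
\item\label{it:homo} If the law of $\eps$ given $\bX$ is $F_\eps$, that is, if $\eps$ and $\bX$ are
independent, then
\begin{equation}\label{eq:factor}
\tJ=(1-\gamma)\bJ+2\gamma\,d(\tau)\bK,\qquad \tK=\varsigma(\gamma,\tau)\bK,
\end{equation}
where $d(\tau)=(1-\tau)F_\eps(0)+\tau\{1-F_\eps(0)\}$ and
$\varsigma(\gamma,\tau)=\operatorname{Var}\{(1-\gamma)a_\tau(\eps)+\eps\Delta_\tau(\eps)\}$.
\end{enumerate}
\end{theorem}

\noindent
The same argument covers covariates that are treated as constants.

\begin{theorem}\label{thm:fixed}
Let $y_i=\bx_i^\top\tbeta+\eps_i$ with nonrandom $\bx_i$ such that $n^{-1}\sum_{i\le n}\bx_i\bx_i^\top$
tends to a positive definite matrix $\bK$ and $\max_{i\le n}\norm{\bx_i}/\sqrt n\to0$. Let the $\eps_i$
be independent copies of a variable $\eps$ with a bounded, continuous, positive density $f_\eps$, with
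$\E\eps^2<\infty$ and $\E\psi(\eps)=0$. Then \eqref{eq:linear} and \eqref{eq:clt} hold, with $\tJ$ and
$\tK$ defined by \eqref{eq:factor} and $\bJ=f_\eps(0)\bK$.
\end{theorem}

\subsection{Relation to the original statement}\label{sec:relation}

Part \ref{it:cons} of Theorem~\ref{thm:main} is Theorem~3 of \citet{AMO25}. Parts \ref{it:clt} and
\ref{it:homo} give their Theorem~4, which is stated under their Assumptions 1, 2, 3 and~5. By the law of
large numbers, the positive definite limits in their Assumption~5(ii)(a)--(b) are our $\bK$ and $\bJ$,
so their hypotheses imply Assumptions \ref{as:iid}--\ref{as:design}. Three points in the printed
statement need attention.

\begin{remark}\label{rem:lindeberg}
Their Assumption~5(ii)(d) asks that
$n^{-1}\sum_i\E[\{(1-\gamma)a_\tau(\eps_i)-\eps_i\Delta_\tau(\eps_i)\}^2\bx_i\bx_i^\top]\to0$. This
matrix does not depend on $n$, and its first entry is
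$\E[a_\tau(\eps)^2(1-\gamma-2\gamma|\eps|)^2]>0$. Taken literally, the assumption is never satisfied. It
is introduced there in order to secure the Lindeberg condition, and we do without it.
\end{remark}

\begin{remark}\label{rem:sign}
Their formula for $\varsigma(\gamma,\tau)$ has $-\eps\Delta_\tau(\eps)$ where ours has
$+\eps\Delta_\tau(\eps)$. The difference comes from a sign slip when the two linear terms of their
expansion are collected. It has no effect for $\gamma\in\{0,1\}$. Section~\ref{sec:location} shows,
independently of our proof, that the minus sign cannot be right in general.
\end{remark}

\begin{remark}\label{rem:indep}
Their Assumption~5(i) gives the errors a common law $F_\eps$, and their proof uses this law with the
covariates held fixed. This is the hypothesis of part \ref{it:homo}. It holds in the homoscedastic
linear model $Y=\bX^\top\bbeta_0+\eta$, with $\eta$ independent of $\bX$. Indeed, if $\xi$ minimizes
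$\E C(\eta-\xi)$, then adding $\xi$ to the intercept of $\bbeta_0$ minimizes the conditional risk for
every value of $\bX$, so $\eps=\eta-\xi$. A common marginal law alone is enough for part \ref{it:clt},
but not for the factorization \eqref{eq:factor}; see Section~\ref{sec:hetero}.
\end{remark}

\section{Asymptotic Variance Comparisons}\label{sec:examples}

The two examples below support Remarks \ref{rem:sign} and \ref{rem:indep}. They are not used in the
proofs.

\subsection{A Location Model}\label{sec:location}

Take $p=1$, $Y\sim\mathcal N(0,1)$ and $\tau=\gamma=1/2$. Then $\tbeta=0$ and
$\psi(s)=\operatorname{sign}(s)/4+s/2$ for $s\ne0$. With $c=1/(2\sqrt{2\pi})$, Theorem~\ref{thm:main}
gives the asymptotic variance
\[
\frac{5/16+c}{(1/2+c)^2}\approx1.046,
\qquad\text{whereas the minus sign gives}\qquad
\frac{5/16-c}{(1/2+c)^2}\approx0.231 .
\]
The second value is impossible. Since $\hbeta$ is translation equivariant, $\hbeta-\bar y$ is a function
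of the centered observations and is therefore independent of the sample mean $\bar y$. As
$\sqrt n\,\bar y$ is standard normal, a normal limit of $\sqrt n\,\hbeta$ must have variance at
least~$1$.

\subsection{A Heteroscedastic Model}\label{sec:hetero}

Take $\tau=1/2$ and $\gamma=1$, which is least squares. Let $\bX=(1,U)^\top$ and
$Y=\eta\sqrt{1+U^2}$, with $U$ and $\eta$ independent standard normal variables. Assumptions
\ref{as:iid}--\ref{as:design} hold, $\tbeta=\bs0$, and the errors are marginally i.i.d. Here
$\tJ=\bK=\mathbb I_2$ and $\bs\Sigma=\tK=\operatorname{diag}(2,4)$, while
$\varsigma(\gamma,\tau)\bK=\operatorname{diag}(2,2)$.

\section{Conclusion}\label{sec:conclusion}

The asymptotic normality of the HQER estimator follows from the behavior of its score at finitely many
fixed local parameters and from one subgradient inequality. The argument is the same for quantiles,
expectiles and their hybrids. Lemma~\ref{lem:point} makes no reference to the HQER loss, so it can be
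used for other convex criteria whose scores have a pointwise linear expansion with a positive definite
slope.

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section*{Appendix}

The proofs use one deterministic lemma. The only outside results needed are textbook facts: dominated
convergence, Fubini's theorem, Markov's inequality, the central limit theorem and Slutsky's lemma.

\begin{lm}\label{lem:point}
Let $\hu,\bV\in\R^p$ and $\delta>0$, and let $\bG:\R^p\to\R^p$ satisfy $\bG(\bu)^\top(\hu-\bu)\le0$ for
all $\bu$. Suppose that every point at distance $3\delta$ from $\bV$ lies within $\delta$ of some $\bu$
with $\norm{\bG(\bu)-(\bu-\bV)}\le\delta$. Then $\norm{\hu-\bV}\le8\delta$.
\end{lm}

\begin{proof}
Write $\hu=\bV+r\bs e$ with $r\ge0$ and $\norm{\bs e}=1$. Take $\bu=\bV+3\delta\bs e+\bs b$ as in the
hypothesis, with $\norm{\bs b}\le\delta$. Then $\bs g=\bG(\bu)$ is within $2\delta$ of $3\delta\bs e$,
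so $\bs g^\top\bs e\ge\delta$ and $\norm{\bs g}\le5\delta$. The inequality $\bs g^\top(\hu-\bu)\le0$
gives
\[
(r-3\delta)\,\bs g^\top\bs e\le\bs g^\top\bs b\le5\delta^2,
\]
and hence $r\le8\delta$.
\end{proof}

\section*{The proof of Theorem \ref{thm:main}}

\paragraph{The target.}
Since $\Prob(Y=\bX^\top\bbeta)=0$ and $|\psi(s)|\le1+2|s|$, dominated convergence shows that $T$ is
differentiable, with gradient $-\E[\psi(Y-\bX^\top\bbeta)\bX]$. Also $T(\bbeta)\to\infty$ as
$\norm{\bbeta}\to\infty$, because $C(s)\ge\min(\tau,1-\tau)(|s|-1)$ and $\bbeta\mapsto\E|\bX^\top\bbeta|$
is a norm by Assumption~\ref{as:design}. So $T$ has a minimizer. Fix any minimizer $\tbeta$; then
\begin{equation}\label{eq:foc}
\E[\psi(\eps)\bX]=\bs0 .
\end{equation}
The matrices $\tJ$ and $\tK$ are finite by Assumptions \ref{as:density} and \ref{as:moment}. They are
positive definite by Assumption~\ref{as:design}, each being the expectation of $\bX\bX^\top$ times an
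almost surely positive weight.

\paragraph{Standardization.}
Put $\bW=\tJ^{-1/2}\bX$, $\bw_i=\tJ^{-1/2}\bx_i$, $\hu_n=\sqrt n\,\tJ^{1/2}(\hbeta-\tbeta)$, and
\[
\bG_n(\bu)=-\frac1{\sqrt n}\sum_{i=1}^n\psi\Bigl(\eps_i-\frac{\bw_i^\top\bu}{\sqrt n}\Bigr)\bw_i,
\qquad \bV_n=-\bG_n(\bs0),
\qquad \bR_n(\bu)=\bG_n(\bu)-(\bu-\bV_n).
\]
By \eqref{eq:foc} and the central limit theorem, $\bV_n$ converges in law to
$\mathcal N(\bs0,\tJ^{-1/2}\tK\tJ^{-1/2})$. The vector $\hu_n$ minimizes
$L_n(\bu)=\sum_iC(\eps_i-\bw_i^\top\bu/\sqrt n)$, so summing \eqref{eq:subgrad} over the sample gives
\begin{equation}\label{eq:halfspace}
\bG_n(\bu)^\top(\hu_n-\bu)\le L_n(\hu_n)-L_n(\bu)\le0\qquad\text{for all }\bu\in\R^p .
\end{equation}

\paragraph{One mean and one variance.}
Fix $\bu$, and put $t_n=\bW^\top\bu/\sqrt n$ and $\bD_n=\{\psi(\eps)-\psi(\eps-t_n)\}\bW$. Then
$\bG_n(\bu)+\bV_n$ is $n^{-1/2}$ times a sum of $n$ independent copies of $\bD_n$. By
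\eqref{eq:increment}, $\E(\bD_n\mid\bX)=\bW\int_0^{t_n}h(v,\bX)\,\mathrm dv$, where
\[
h(v,\bx)=(1-\gamma)f(\bx^\top\tbeta+v\mid\bx)+2\gamma\bigl\{\tau+(1-2\tau)F(\bx^\top\tbeta+v\mid\bx)\bigr\}.
\]
The function $h$ is bounded by $c_0+2$ and continuous in $v$, and $\E[h(0,\bX)\bX\bX^\top]=\tJ$.
Dominated convergence therefore gives $\sqrt n\,\E\bD_n\to\E[h(0,\bX)\bW\bW^\top]\bu=\bu$. Next,
$\bD_n\to\bs0$ on the almost sure event $\{\eps\ne0\}$, and
$\norm{\bD_n}\le(1+2\norm{\bu}\norm{\bW})\norm{\bW}$, which is square integrable. Hence
$\E\norm{\bD_n}^2\to0$, and
\begin{equation}\label{eq:pointwise}
\E\norm{\bR_n(\bu)}^2\le\norm{\sqrt n\,\E\bD_n-\bu}^2+\E\norm{\bD_n}^2\longrightarrow0 .
\end{equation}

\paragraph{Conclusion.}
Given $M,\delta>0$, fix a finite set $S\subset\R^p$ such that every point of norm at most $M+3\delta$
lies within $\delta$ of $S$. By \eqref{eq:halfspace}, Lemma~\ref{lem:point} applies whenever
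$\norm{\bV_n}\le M$ and $\norm{\bR_n(\bu)}\le\delta$ for all $\bu\in S$. Therefore
\[
\Prob\bigl(\norm{\hu_n-\bV_n}>8\delta\bigr)
\le\Prob\bigl(\norm{\bV_n}>M\bigr)+\delta^{-2}\sum_{\bu\in S}\E\norm{\bR_n(\bu)}^2 .
\]
Letting $n\to\infty$ and then $M\to\infty$ shows that $\hu_n-\bV_n\to\bs0$ in probability. Multiplying
by $\tJ^{-1/2}$ gives \eqref{eq:linear}, and \eqref{eq:clt} follows by Slutsky's lemma. This proves
\ref{it:clt}.

In particular, $\hbeta\to\tbeta$ in probability. The minimizer $\tbeta$ was arbitrary and $\hbeta$ does
not depend on it, so $T$ has only one minimizer. This proves \ref{it:cons}.

For \ref{it:homo}, independence factorizes the expectations $\E[\Delta_\tau(\eps)\bX\bX^\top]$ and
$\E[\psi(\eps)^2\bX\bX^\top]$. We have $\E\Delta_\tau(\eps)=2\gamma d(\tau)$. The first coordinate of
\eqref{eq:foc} is $\E\psi(\eps)=0$, so $\E\psi(\eps)^2=\varsigma(\gamma,\tau)$. \qed

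\section*{The proof of Theorem \ref{thm:fixed}}

Keep the same notation. Only \eqref{eq:pointwise} and the limit law of $\bV_n$ have to be checked again.
Now $h(v)=(1-\gamma)f_\eps(v)+2\gamma\{\tau+(1-2\tau)F_\eps(v)\}$ does not depend on $\bx$, and
$\tJ=h(0)\bK$. The sequence $q_n=n^{-1}\sum_i\norm{\bw_i}^2$ is bounded and
$m_n=\max_i\norm{\bw_i}/\sqrt n\to0$, so the shifts $t_{ni}=\bw_i^\top\bu/\sqrt n$ tend to $0$ uniformly
in $i$. The mean of $\bG_n(\bu)+\bV_n$ is thus
\[
\frac1{\sqrt n}\sum_{i=1}^n\bw_i\int_0^{t_{ni}}h(v)\,\mathrm dv
=\frac{h(0)}n\sum_{i=1}^n\bw_i\bw_i^\top\bu+o(1)\longrightarrow\bu .
\]
The trace of its covariance matrix is at most $q_n\max_i\E[\{\psi(\eps)-\psi(\eps-t_{ni})\}^2]$, which
tends to $0$ by dominated convergence. So $\E\norm{\bR_n(\bu)}^2\to0$. Finally, for each $\kappa>0$, the
Lindeberg sum of $\bV_n$ is at most $q_n\E[\psi(\eps)^2\ind\{m_n|\psi(\eps)|>\kappa\}]\to0$. By the
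Lindeberg--Feller theorem, $\bV_n$ converges in law to $\mathcal N(\bs0,\tJ^{-1/2}\tK\tJ^{-1/2})$, and
the proof ends as before. \qed

\end{document}
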